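# Exact minimax rates and the number of machines for distributed least squares with flexible Gaussian kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhou showed that divide-and-conquer regularized least squares with a flexible Gaussian kernel learns a target in $H^\alpha$ at the rate $N^{-2\alpha/(2\alpha+d)+\xi}$, provided that $\alpha>d$ and at most $N^{(\alpha-d)/(2\alpha+d)-\xi}$ machines are used. We widen the Gaussian by a factor $\sqrt{\log N}$. The same algorithm then attains the exact minimax rate for every $\alpha>0$, with up to $N^{2\alpha/(2\alpha+d)}(\log N)^{-d}$ machines and no unlabeled data. If the target is slightly more regular near the boundary, as Hölder targets are, $N^{2\alpha/(2\alpha+d)}$ machines are allowed, and this order is the largest possible. In dimension one we show that, for these parameters, the logarithm in the Sobolev case is necessary up to a factor $\log\log N$. The upper bounds extend to semi-supervised learning.

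*Keywords:* Distributed learning; Flexible Gaussian kernels; Minimax rate; Sampling inequality; Sobolev space

## 1. Introduction

When a sample is too large for one kernel machine, it can be split into blocks whose fits are computed separately and then averaged. More blocks make the computation cheaper, but averaging does not reduce the bias of the local fits. The basic theoretical question is therefore how many blocks can be used without losing the optimal learning rate [21, 12, 15].

For Gaussian kernels and targets of finite smoothness, the question has to be studied together with the choice of the width. Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\rho$ be a probability measure on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$, and $(\mathcal H_\sigma,\|\cdot\|_\sigma)$ for the reproducing kernel Hilbert space (RKHS) of
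$$K_\sigma(x,u)=\exp\{-|x-u|^2/\sigma^2\}.$$
An independent sample $D$ of size $N=mn$ is divided into blocks $D_1,\dots,D_m$ of size $n$. The estimator is
$$\bar f_D=\frac1m\sum_{l=1}^m f_{D_l},\qquad f_{D_l}=\arg\min_{g\in\mathcal H_\sigma}\Big\{\frac1n\sum_{(x,y)\in D_l}(g(x)-y)^2+\lambda\|g\|_\sigma^2\Big\}.\tag{1}$$

The closest earlier result is Theorem 1 of Hu and Zhou [9]. For $f_\rho\in H^\alpha$, $\sigma=N^{-1/(2\alpha+d)}$, $\lambda=N^{-1}$ and any $\xi>0$, it states that
$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\le CN^{-\frac{2\alpha}{2\alpha+d}+\xi}\qquad\text{if }\alpha>d\text{ and }m\le N^{\frac{\alpha-d}{2\alpha+d}-\xi}.\tag{2}$$
Analyses for general kernels, such as [12, 17], need a local sample size of order at least $1/\lambda$. For $\lambda=N^{-1}$ this leaves no room for partitioning.

This paper removes $\xi$ from the rate in (2), removes the restriction $\alpha>d$, and finds the correct exponent for $m$. Our analysis uses neither eigenfunctions nor concentration of the empirical covariance operator. It rests on a deterministic sampling inequality that tolerates holes in the design, and on a comparison with the estimator obtained by filling the holes. This lets us work with a bounded average number of local sample points per resolution cell.

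Section 2 states the results and compares them with earlier work. Section 3 bounds the variance and the bias. Sections 4 and 5 complete the proofs, and the appendices contain the analytic estimates.

## 2. Main results

We assume throughout that
$$\mathbb E[y^2|x]\le B^2,\qquad 0<a_0\le \frac{d\rho_{\mathcal X}}{dx}\le a_1\quad\text{on }\mathcal X.\tag{3}$$
We also assume the interior cone condition: each point of $\mathcal X$ is the vertex of a cone in $\mathcal X$ congruent to a fixed finite circular cone. Closures of bounded Lipschitz domains have this property. Conditions (3) are those of [9]. The cone condition is not named there, but the interpolation and embedding theorems used in Lemma 3 of [9] require regularity of this kind.

Let $\Gamma_t=\{x\in\mathbb R^d:\operatorname{dist}(x,\partial\mathcal X)\le t\}$. We use the Besov spaces $B^\alpha_{p,\infty}$ on $\mathbb R^d$ [18], and recall that $H^\alpha\subset B^\alpha_{2,\infty}\subset H^{\alpha/2}$. Positive constants $c,C$ may change from line to line and do not depend on $N,m,\sigma,\lambda$. In the upper bounds they depend on $\rho$ only through (3) and the stated smoothness norms.

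### 2.1. Optimal rates for supervised learning

**Theorem 1.** *Let $\alpha>0$, and let $f_\rho$ be the restriction of a function $f\in H^\alpha(\mathbb R^d)$, or more generally of $f\in B^\alpha_{2,\infty}$. If $N\ge2$ and*
$$\sigma=N^{-\frac1{2\alpha+d}}\sqrt{\log N},\qquad\lambda=N^{-1},\qquad m\le N^{\frac{2\alpha}{2\alpha+d}}(\log N)^{-d},$$
*then*
$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\le CN^{-\frac{2\alpha}{2\alpha+d}}.\tag{4}$$

The rate (4) is minimax optimal [16]. For $d=1$ and $\alpha=2$, for example, the admissible number of machines grows from $N^{1/5-\xi}$ to $N^{4/5}/\log N$.

**Remark 1.** For one machine and a shrinking width, the bounds of [6] lose a factor $N^\xi$ and those of [7] a power of $\log N$. Both concern clipped estimators. Hou and Li [8] treat the unclipped estimator in the uniform norm, also with a logarithmic loss. Lin and Reimherr [11] obtain the exact rate on one machine with a fixed Gaussian and an exponentially small $\lambda$. None of these results concerns partitioned data.

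The logarithm in the condition on $m$ comes entirely from the boundary.

**Theorem 2.** *Let $f$ be as in Theorem 1. Suppose also that $\chi f\in B^\alpha_{p,\infty}$ for some $p\in(2,\infty]$ and some $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $\partial\mathcal X$. Then, for every sufficiently large constant $c_\sigma$, the bound (4) holds when*
$$\sigma=c_\sigma N^{-\frac1{2\alpha+d}}\sqrt{\log N},\qquad\lambda=N^{-2},\qquad m\le N^{\frac{2\alpha}{2\alpha+d}}.$$

Theorem 2 covers all Hölder targets of order $\alpha$, and all $H^\alpha$ targets that vanish near $\partial\mathcal X$. To confirm that its range of $m$ is sharp, we include a lower bound. It combines Assouad's construction with a change-of-expectation argument of the kind used in [5].

**Proposition 1.** *Let $\mathcal P$ be the set of distributions with $|y|\le1$, design density between $1/(2|\mathcal X|)$ and $2/|\mathcal X|$, and regression function in the unit balls of both $H^\alpha$ and $B^\alpha_{\infty,\infty}$. Let $\bar f$ be an average of $m$ estimators, the $l$-th depending only on $D_l$. If $n\le N^{d/(2\alpha+d)}$, then*
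$$\sup_{\rho\in\mathcal P}\mathbb E\|\bar f-f_\rho\|_\rho^2\ge cN^{-\frac{2\alpha}{2\alpha+d}}\big(N^{\frac d{2\alpha+d}}/n\big)^{\frac\alpha{\alpha+d}}.$$

Thus (1) can be tuned to attain the minimax rate uniformly over the classes of Theorem 2 if and only if $m=O(N^{2\alpha/(2\alpha+d)})$. A constant factor in $m$ is absorbed by enlarging $c_\sigma$.

The next result shows that the extra hypothesis of Theorem 2 cannot be dropped.

**Theorem 3.** *Let $\mathcal X=[0,1]$ and $\alpha>1/2$, and put $m_*=N^{2\alpha/(2\alpha+1)}$. Take $\sigma=c_\sigma N^{-1/(2\alpha+1)}\sqrt{\log N}$ with any fixed $c_\sigma>0$, and $\lambda\in\{N^{-1},N^{-2}\}$. There are $a_0,c,C>0$ with the following property. If $N$ is large and*
$$Cm_*\frac{\log\log N}{\log N}\le m\le cm_*,$$
*then for some design density with values in $[a_0,2]$ and some target in the unit ball of $H^\alpha(\mathbb R)$, even with noiseless labels,*
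$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\ge N^{-\frac{2\alpha}{2\alpha+1}}\,N^{cm/m_*}.$$

**Remark 2.** The order $N^{2\alpha/(2\alpha+1)}$ was identified by Shang and Cheng [15] for univariate smoothing splines on a regular design. Liu, Shang and Cheng [13] reached it up to a logarithm for random designs. Their results for Gaussians assume that the target lies in the RKHS.

Theorem 3 reflects the Runge phenomenon for Gaussians [14], and shows that averaging does not cancel it. For $d=1$ and $\alpha>1/2$, the range in Theorem 1 is therefore sharp for its parameters up to a factor $\log\log N$. We do not determine the best logarithmic factor for Sobolev targets when $d\ge2$, or when $(\sigma,\lambda)$ is arbitrary.

### 2.2. Learning rates with general parameters

Three quantities organize the analysis:
$$L=\log(1/\lambda),\qquad h=\sigma/\sqrt L,\qquad R=\sigma\sqrt L=hL.$$
The estimator resolves frequencies up to order $1/h$, a cutoff familiar from [1]. We shall see that its fitted values interact over distances of order $R$.

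**Theorem 4.** *Fix $A\ge1$. Suppose that $h^A\le\lambda\le h$ and that $h$ is sufficiently small.*

*(a) If $n\ge(L/h)^d$, then*
$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\le \frac{CB^2}{Nh^d}+C\inf_{g\in\mathcal H_\sigma}\big\{\|f_\rho-g\|_\rho^2+\lambda\|g\|_\sigma^2\big\}.$$

*(b) Fix $p>2$ and $\tau>0$, and let $U=\mathcal X\cap\Gamma_\tau$. There is a constant $C_*$ such that $n\ge C_*h^{-d}$ implies*
$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\le \frac{CB^2}{Nh^d}+C\inf_{g\in\mathcal H_\sigma}\big\{\|f_\rho-g\|_\rho^2+\|f_\rho-g\|_{L^p(U)}^2+\sqrt\lambda\,\|g\|_\sigma^2\big\}.$$

**Remark 3.** For $f_\rho\in H^\alpha$, Lemma 1 below bounds the infimum in (a) by $C(h^{2\alpha}+\lambda\sigma^{-d})$. With the unchanged parameters of (2), we therefore get the rate $N^{-2\alpha/(2\alpha+d)}(\log N)^{d/2}$ for all $\alpha>0$ and all $m\le N^{2\alpha/(2\alpha+d)}(\log N)^{-3d/2}$.

### 2.3. Optimal rates for semi-supervised learning

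As in [3, 9], add independent unlabeled inputs to each block until it contains $\tilde n\ge n$ points, and put $\tilde N=m\tilde n$. Multiply the observed labels by $\tilde n/n$ and give the other points the label $0$. Let $\bar f_{\tilde D}$ be the estimator (1) computed from these blocks.

**Theorem 5.** *Theorem 4 holds for $\bar f_{\tilde D}$ with its conditions on $n$ imposed on $\tilde n$. Consequently, Theorems 1 and 2 hold for $\bar f_{\tilde D}$ under the respective conditions*
$$m\le\tilde NN^{-\frac d{2\alpha+d}}(\log N)^{-d}\qquad\text{and}\qquad m\le\tilde NN^{-\frac d{2\alpha+d}}.$$
*Proposition 1 holds for the enlarged blocks with $\tilde n$ in place of $n$, so the second condition is sharp in order.*

For comparison, Corollary 1 of [9] requires $m\le\tilde N^{1/2}N^{-3d/(2(2\alpha+d))-\xi}$ and loses a factor $N^\xi$ in the rate.

## 3. Error bounds for the bias-variance decomposition

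In this section and Appendix B, $L\ge2$ and $R$ is below a small constant determined by $\mathcal X$. Constants depend only on $\mathcal X,a_0,a_1$.

Let $\mathbf x=(x_1,\dots,x_n)$ be the inputs of one block. For a list $Y$ of points, of any length, define
$$P_Yf=\arg\min_{g\in\mathcal H_\sigma}\Big\{\sum_{u\in Y}(g(u)-f(u))^2+n\lambda\|g\|_\sigma^2\Big\}.$$
Put
$$Q(g)=\sum_{i=1}^ng(x_i)^2+n\lambda\|g\|_\sigma^2,\qquad\ell(x)=\sup_{g\ne0}\frac{g(x)^2}{Q(g)}.$$
The normal equations give, for any function $f$ and any $g\in\mathcal H_\sigma$,
$$Q(P_{\mathbf x}f)\le\sum_{i=1}^nf(x_i)^2,\qquad Q(g-P_{\mathbf x}g)\le n\lambda\|g\|_\sigma^2.\tag{5}$$

We begin with a decomposition of the type used in [17].

**Proposition 2.** *We have*
$$\mathbb E\|\bar f_D-f_\rho\|_\rho^2\le\mathbb E\|P_{\mathbf x}f_\rho-f_\rho\|_\rho^2+\frac{B^2n}N\,\mathbb E\int\ell\,d\rho_{\mathcal X}.$$

**Proof.** Let $k_x$ represent evaluation at $x$ in the inner product of $Q$. The local estimate at $x$ is $\sum_iw_i(x)y_i$ with $w_i(x)=k_x(x_i)$, and $\sum_iw_i(x)^2\le Q(k_x)=\ell(x)$. Condition on all inputs. The local estimates are then independent, with means $P_{\mathbf x}f_\rho(x)$ and variances at most $B^2\ell(x)$. Convexity bounds the squared bias of their average by the average of their squared biases. □

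### 3.1. Some sampling estimates

Fix $\theta\in[1/L,1]$, and put $s=\theta h$ and $\delta=\varepsilon s$. The small constant $\varepsilon\le d^{-1/2}$ is chosen in Proposition 3.

The *cells* are the cubes $y+[0,\delta)^d$ with $y\in\delta\mathbb Z^d$. Let $\mathcal G$ be the set of corners $y$ of the cells that meet $\mathcal X$. Set
$$b_y=\lceil\theta L\rceil\ \text{ if }y\in\Gamma_{2dR},\qquad b_y=0\ \text{ otherwise}.$$
Note that $b_y\le2\theta L$. By Lemma 3 in Appendix A, $|\Gamma_t|\le Ct^\gamma$ for $t\le1$ and some $\gamma\in(0,1]$.

Let $\kappa\ge2$ be a large constant, fixed at the end of Subsection 3.3. The constants of the present subsection do not depend on it. Assume that
$$n\ge n_0:=\lceil\kappa/(a_0\delta^d)\rceil .$$
A cell is *inner* if it lies in $\mathcal X$, and *empty* if it is inner and contains none of $x_1,\dots,x_{n_0}$. For $j\ge0$, let $\mathcal A_{y,j}$ be the event that the closed ball $\mathbb B(y,2js)$ contains at least $j^d$ empty cells. Put $\mathbb B_{y,j}=\mathbb B(y,2(j+b_y+1)s)$.

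The next two propositions are deterministic and are proved in Appendix B.

**Proposition 3.** *There are constants $\varepsilon,C_1$ such that, for all $g\in\mathcal H_\sigma$ and $x\in\mathcal X$,*
$$g(x)^2\le\sum_{y\in\mathcal G}\sum_{j\ge0}\Phi_{y,j}(x)\Big(\sum_{i\le n_0:\,x_i\in\mathbb B_{y,j}}g(x_i)^2+\lambda^2\|g\|_\sigma^2\Big),$$
*where $\Phi_{y,j}(x)=C_1(1+|x-y|/s)^{-2d}e^{C_1(j+b_y)}\mathbf 1_{\mathcal A_{y,j}}$.*

**Proposition 4.** *Let*
$$V(x)=R^{-d}\int_{\Gamma_R}\Big(\sum_{k=1}^d\cosh\frac{(x-y)_k}R\Big)^{-1}dy.$$
*For every list $Y$ of at most $2n$ points and every function $r$,*
$$\sum_{u\in Y}V(u)(r-P_Yr)(u)^2\le4\sum_{u\in Y}V(u)r(u)^2.$$

We record three further estimates. First, the ball $\mathbb B(y,2js)$ contains at most $Cj^d$ cells. Hence there are at most $C_2^{j^d}$ ways to choose $j^d$ inner cells in it. Given any one input $x_i$, the chosen cells are all empty with probability at most
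$$(1-a_0\delta^dj^d)^{n_0-1}\le e^{-\kappa j^d/2}.$$
For large $\kappa$, it follows that $\Phi=\sum_{y,j}\Phi_{y,j}$ satisfies
$$\mathbb E[\Phi(x)\,|\,x_i]\le C\sum_{y\in\mathcal G}(1+|x-y|/s)^{-2d}e^{C_1b_y}.$$
There are at most $Cs^{-d}$ points in $\mathcal G$, and at most $CR^\gamma s^{-d}$ of them have $b_y\neq0$. With $C_0=4C_1+2d$, we obtain
$$\mathbb E[\Phi(x)\,|\,x_i]\le C\lambda^{-C_0\theta},\qquad\mathbb E\int\Phi\,d\rho_{\mathcal X}\le C(1+\lambda^{-C_0\theta}R^\gamma).\tag{6}$$

Second, the definition of $V$ gives
$$ce^{-\operatorname{dist}(x,\partial\mathcal X)/R}\le V(x)\le Ce^{-c\operatorname{dist}(x,\partial\mathcal X)/R},\qquad\int V\,dx\le CR^\gamma.\tag{7}$$
For the lower bound, integrate over the ball of radius $R$ around a nearest boundary point.

Third, the weight $W=1+\lambda^{-C_0\theta}V$ satisfies
$$\sum_{y\in\mathcal G}e^{2C_1b_y}\mathbf 1\{x\in\mathbb B_{y,j}\}\le Ce^{Cj}W(x).\tag{8}$$
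Indeed, the terms with $b_y=0$ contribute at most $C(j+1)^d$. The others contribute at most $Ce^{dj}e^{(2C_1+d)\lceil\theta L\rceil}\le Ce^{dj}\lambda^{-C_0\theta}$. If one of them is nonzero, then $\operatorname{dist}(x,\partial\mathcal X)\le C(j+1)R$, because $s\le R$ and $b_ys\le2R$. In that case $V(x)\ge ce^{-Cj}$ by (7).

### 3.2. Bounding the variance term

**Proposition 5 (variance bound).** *If $n\ge n_0$, then $\ell\le\Phi$ and*
$$\mathbb E\int\ell\,d\rho_{\mathcal X}\le C\frac{n_0}n(1+\lambda^{-C_0\theta}R^\gamma).$$

**Proof.** Take $k=\lfloor n/n_0\rfloor$ disjoint groups of $n_0$ inputs. Let $\Phi^{(1)}=\Phi,\dots,\Phi^{(k)}$ be the corresponding copies of $\Phi$. Apply Proposition 3 to each group and add. Since $k\lambda^2\le n\lambda$, this gives $g(x)^2\sum_l1/\Phi^{(l)}(x)\le Q(g)$. Hence
$$\ell\le\Big(\sum_l1/\Phi^{(l)}\Big)^{-1}\le\min\Big\{\Phi,\ k^{-2}\sum_l\Phi^{(l)}\Big\},$$
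and (6) applies. □

### 3.3. Bounding the bias term

The difficulty here is that the holes in the design are correlated with the fitted values. We separate them by inserting points into the holes. This combines a leave-out identity, as in [17], with a counting argument of Peierls type.

**Proposition 6 (bias bound).** *Let $\theta\le1/C_0$ and $n\ge n_0$. For every bounded measurable $f$ and every $g\in\mathcal H_\sigma$,*
$$\mathbb E\|P_{\mathbf x}f-f\|_\rho^2\le C\Delta,\qquad\Delta:=\int(f-g)^2W\,d\rho_{\mathcal X}+\lambda^{1-C_0\theta}\|g\|_\sigma^2.$$

**Proof.** Put $r=f-g$ and $e_Y=f-P_Yf$. Let $F=P_{\mathbf x}f-g=r-e_{\mathbf x}$, which belongs to $\mathcal H_\sigma$. The quantity $\Psi=\mathbb E\|e_{\mathbf x}\|_\rho^2$ is finite by (5). Until the last step, constants are independent of $\kappa$.

*Step 1: residuals at sample points.* Let $Y$ consist of between $n$ and $2n$ independent points with law $\rho_{\mathcal X}$. Write $e_Y=(r-P_Yr)+(g-P_Yg)$. Minimality gives
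$$\sum_Y(r-P_Yr)^2\le\sum_Yr^2,\qquad\sum_Y(g-P_Yg)^2\le n\lambda\|g\|_\sigma^2.$$
Combine these with Proposition 4 and the bound $W\le C\lambda^{-C_0\theta}$. By exchangeability, each entry $u$ of $Y$ satisfies
$$\mathbb E\big[W(u)\big(r(u)^2+e_Y(u)^2\big)\big]\le C\Delta.\tag{9}$$

*Step 2: the sampling inequality.* Integrating Proposition 3 gives
$$\mathbb E\|F\|_\rho^2\le C\sum_{j\ge0}I_j+\lambda^2\,\mathbb E\Big[\|F\|_\sigma^2\int\Phi\,d\rho_{\mathcal X}\Big],\tag{10}$$
where
$$I_j=s^d\sum_{y\in\mathcal G}e^{C_1(j+b_y)}\,\mathbb E\Big[\mathbf 1_{\mathcal A_{y,j}}\sum_{i\le n_0:\,x_i\in\mathbb B_{y,j}}F(x_i)^2\Big].$$
By (5), $\lambda\|F\|_\sigma^2\le\frac2n\sum_ir(x_i)^2+2\lambda\|g\|_\sigma^2$. The conditional bound in (6) and $C_0\theta\le1$ show that the last term of (10) is at most $C\Delta$. By (8) and (9), $I_0\le Cs^dn_0\Delta$.

*Step 3: filling the holes.* Fix $y$ and $j\ge1$. Let $S$ be a set of $k=j^d$ inner cells in $\mathbb B(y,2js)$. There are at most $1/(a_0\delta^d)$ inner cells in all, so $k\le n_0$.

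Independently of $\mathbf x$, draw one point from each cell of $S$ according to the conditional law of $\rho_{\mathcal X}$. Call these points $\mathbf z$, and put $Y=(\mathbf x,\mathbf z)$. Subtracting the normal equations for $P_Yf$ and $P_{\mathbf x}f$ shows that $v=P_Yf-P_{\mathbf x}f=e_{\mathbf x}-e_Y$ satisfies
$$Q(v)=\sum_{z\in\mathbf z}e_Y(z)v(z)\le\sum_{z\in\mathbf z}e_Y(z)e_{\mathbf x}(z).$$

Let $H(Y)$ be the sum of $r(u)^2+e_Y(u)^2$ over those entries $u$ of $(x_1,\dots,x_{n_0},\mathbf z)$ that lie in $\mathbb B_{y,j}$. Since $F=r-e_Y-v$, we have for every $t\ge1$
$$\sum_{i\le n_0:\,x_i\in\mathbb B_{y,j}}F(x_i)^2\le6tH(Y)+\frac3t\sum_{z\in\mathbf z}e_{\mathbf x}(z)^2.\tag{11}$$
Independence of $\mathbf z$ and $\mathbf x$ gives
$$\mathbb E\sum_{z\in\mathbf z}e_{\mathbf x}(z)^2\le Cs^{-d}\,\mathbb E\int_{\mathbb B(y,2js)}e_{\mathbf x}^2\,d\rho_{\mathcal X}.\tag{12}$$

Now let $Y'=(\mathbf x,\mathbf z')$, where $\mathbf z'$ consists of $k$ further independent points with law $\rho_{\mathcal X}$. The function $H$ is symmetric in the $n_0+k$ entries $(x_1,\dots,x_{n_0},\mathbf z')$. Consider the event that each cell of $S$ contains exactly one of these entries. It is a disjoint union of $(n_0+k)!/n_0!\ge n_0^k$ events, according to which entry occupies which cell. Each of them contributes
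$$\prod_{I\in S}\rho_{\mathcal X}(I)\cdot\mathbb E\big[\mathbf 1\{\text{all cells of }S\text{ are empty}\}H(Y)\big]$$
to $\mathbb EH(Y')$. Since $n_0\rho_{\mathcal X}(I)\ge\kappa$, we conclude that
$$\mathbb E\big[\mathbf 1\{\text{all cells of }S\text{ are empty}\}H(Y)\big]\le\kappa^{-k}\,\mathbb EH(Y').\tag{13}$$

*Step 4: summation.* On $\mathcal A_{y,j}$, one of at most $C_2^k$ sets $S$ consists of empty cells. Apply (11)–(13) with $t=M^ke^{C_1b_y}$, where $M\ge1$, and sum over $S$ and $y$. Use (8) and (9) for the terms containing $H(Y')$. For the other terms, note that each point lies in at most $Cj^d$ of the balls $\mathbb B(y,2js)$. The result is
$$I_j\le Ce^{Cj}C_2^{j^d}\Big[(M/\kappa)^{j^d}s^dn_0\Delta+M^{-j^d}\Psi\Big],$$
with $C$ independent of $M$ and $\kappa$.

Choose $M$ so large that the total coefficient of $\Psi$ in (10) is at most $1/4$. Then fix $\kappa$ so large that the other series converges and (6) holds. With this choice,
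$$n_0\le C_3s^{-d}\tag{14}$$
for a constant $C_3\ge1$. Therefore
$$\Psi\le2\|r\|_\rho^2+2\mathbb E\|F\|_\rho^2\le C\Delta+\Psi/2.\qquad\square$$

## 4. Proofs of main results in supervised learning

We first construct an approximant at the scale $h$.

**Lemma 1.** *Let $f\in B^\alpha_{2,\infty}$ and $h^A\le\lambda\le h<1/2$. There is $g\in\mathcal H_\sigma$ with $\|f-g\|_{L^2(\mathcal X)}\le Ch^\alpha$ and $\|g\|_\sigma^2\le C\sigma^{-d}$. If $\chi f\in B^\alpha_{p,\infty}$ and $\chi=1$ on $\Gamma_{2\tau}$, then also $\|f-g\|_{L^p(\mathcal X\cap\Gamma_\tau)}\le Ch^\alpha$.*

**Proof.** Let $\varphi$ be smooth, even, equal to $1$ near $0$, and supported in $\{|\omega|^2\le2\alpha/A\}$. Let $S$ be the Fourier multiplier with symbol $\varphi(h\omega)$, and take $g=Sf$. The Littlewood–Paley description of Besov spaces gives $\|v-Sv\|_{L^q}\le Ch^\alpha\|v\|_{B^\alpha_{q,\infty}}$. This proves the first bound.

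On the support of $\hat g$ we have $e^{\sigma^2|\omega|^2/4}\le C(1+|\omega|)^\alpha$. Indeed, for $|\omega|\le h^{-1/2}$ the exponent is at most $Lh\le A$. For the remaining $\omega$, the left side is at most $e^{\alpha L/(2A)}\le h^{-\alpha/2}\le|\omega|^\alpha$. Hence
$$\|g\|_\sigma^2\le C\sigma^{-d}\int|\hat g(\omega)|^2e^{\sigma^2|\omega|^2/4}\,d\omega\le C\sigma^{-d}\|f\|_{H^{\alpha/2}}^2.$$

On $\Gamma_\tau$ we have $f-g=(\chi f-S(\chi f))-S((1-\chi)f)$. The convolution kernel of $S$ has $L^2$ norm $O(h^\alpha)$ outside $\mathbb B(0,\tau)$. So the last term is uniformly $O(h^\alpha)$ on $\Gamma_\tau$. □

**Proof of Theorem 4.** As $h\to0$, we have $L\asymp\log(1/h)$ and $R\to0$. Thus the standing conditions of Section 3 hold, and the values of $\theta$ below lie in $[1/L,1/C_0]$.

(a) Apply Proposition 6 with $\theta=C_3^{1/d}/L$. Then $n\ge n_0$ by (14), and both $\lambda^{-C_0\theta}$ and $W$ are bounded by constants. This gives the second term.

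For the variance, apply Proposition 5 with the larger value $\theta=\gamma/(2AC_0)$. Again $n\ge n_0$. Now $n_0\le Ch^{-d}$ and $\lambda^{-C_0\theta}R^\gamma\le h^{\gamma/2}L^\gamma\le C$. Hence $\mathbb E\int\ell\,d\rho_{\mathcal X}\le C/(nh^d)$, and Proposition 2 completes the proof.

(b) Take $\theta=\gamma(1-2/p)/(2AC_0)$ and $C_*=C_3\theta^{-d}$. Then
$$\lambda^{-C_0\theta}R^{\gamma(1-2/p)}\le C,\qquad\lambda^{1-C_0\theta}\le\sqrt\lambda.$$
Proposition 5 gives the same variance bound as in (a). By (7), $W\le1+C\lambda^{-1}e^{-c\tau/R}\le C$ on $\mathcal X\setminus U$. On $U$, Hölder's inequality and (7) give
$$\int_U(f_\rho-g)^2V\,d\rho_{\mathcal X}\le CR^{\gamma(1-2/p)}\|f_\rho-g\|_{L^p(U)}^2.$$
Propositions 6 and 2 now yield the claim. □

**Proof of Theorems 1 and 2.** Bounded values of $N$ are covered by $\mathbb E\|\bar f_D\|_\infty^2\le B^2/\lambda$. Let $N$ be large and take $A=2(2\alpha+d)+1$.

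In Theorem 1, $h=N^{-1/(2\alpha+d)}$, and the condition on $m$ is exactly $n\ge(L/h)^d$. In Theorem 2, $h=(c_\sigma/\sqrt2)N^{-1/(2\alpha+d)}$, so $n\ge C_*h^{-d}$ once $c_\sigma$ is large. In both cases, Theorem 4 and Lemma 1 bound the risk by
$$C\big(N^{-1}h^{-d}+h^{2\alpha}+N^{-1}\sigma^{-d}\big)\le CN^{-\frac{2\alpha}{2\alpha+d}}.\qquad\square$$

**Proof of Theorem 3.** We first exhibit a large bias for a design with a hole at the boundary. Analytic continuation in the design density then transfers it to an admissible design.

Put $\nu=L/(nh)\asymp(m/m_*)\log N$. By choosing the constants in the statement, we may assume $C\log L\le\nu\le cL$, with $C$ as large and $c$ as small as needed. Also $\lambda\le h^2$ for large $N$. Let
$$t=\nu/n=R\nu^2/L^2,\qquad\text{so that }h/L\le t\le R.$$
In Steps 1–3, $\mathbb E$ refers to the uniform design, so no constant depends on the value of $a_0$ still to be chosen. Proposition 5 and (6), with $\theta=C_3\nu/L$, give
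$$\mathbb E[\ell(0)\,|\,x_i]\le e^{C\nu}.\tag{15}$$

*Step 1: the target.* Let $T_k$ be the Chebyshev polynomial of degree $k=\lfloor L/20\rfloor$, and put
$$g(x)=T_k\big(1+(t/2-x)/R\big)e^{-x^2/\sigma^2}.$$
Since $\operatorname{arccosh}(1+u^2/2)\ge u/2$ on $[0,1]$, we have $g(0)\ge\frac12e^{\nu/50}$.

By Cauchy's estimate, the coefficients of the polynomial factor in powers of $x/R$ are at most $7^k$ in modulus. Expanding $e^{2xu/\sigma^2}$ in the kernel shows that the functions $x^je^{-x^2/\sigma^2}$ are orthogonal in $\mathcal H_\sigma$, with squared norms $j!(\sigma^2/2)^j$. Thus
$$\|g\|_\sigma^2\le49^k\sum_{j\le k}\frac{j!}{(2L)^j}\le\lambda^{-1/4}.$$

Let $f(x)=\eta(x/t)g(x)$, where $\eta$ is a smooth function with values in $[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. The Markov and Chebyshev inequalities give $|T_k^{(j)}(1-u)|\le k^{2j}$ for $0\le u\le2$, and $|T_k^{(j)}(1-u)|\le k^{2j}(2u)^k\le k^{2j}e^{ku^2}$ for $u>2$. Each of $k^2/R$, $1/t$ and $1/\sigma$ is at most $L/h$. Consequently $|f|\le1$ and
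$$|f^{(j)}(x)|\le C_j(L/h)^je^{-x^2/(4\sigma^2)}.$$
By interpolation,
$$\|f\|_{L^2}\le C\sqrt\sigma,\qquad\|f\|_{H^\alpha}\le C(L/h)^\alpha\sqrt\sigma.\tag{16}$$

*Step 2: a family of designs.* For $\zeta\in\mathbb C$, let $p_\zeta$ equal $\zeta$ on $[0,t]$ and $(1-\zeta t)/(1-t)$ on $(t,1]$. Put $\Lambda_\zeta=\prod_{i\le n}p_\zeta(x_i)$. Then $\mathbb E\Lambda_\zeta=1$ and $\mathbb E|\Lambda_\zeta|^2\le e^{2\nu|\zeta-1|^2}$. Consider the polynomial
$$q(\zeta)=\mathbb E\big[\Lambda_\zeta\,(P_{\mathbf x}f)(0)\big].$$
By (5), (15) and (16), $\mathbb E(P_{\mathbf x}f)(0)^2\le Ce^{C\nu}n\sigma$. Moreover $n\sigma\le L^{3/2}\le e^{2\nu}$. So $|q(\zeta)|\le e^{C_4\nu}$ for $|\zeta|\le2$, with an absolute constant $C_4$.

If $\Lambda_0\ne0$, no input lies in $[0,t]$, and hence $P_{\mathbf x}f=P_{\mathbf x}g$. Using (5), (15) and $n\le L\lambda^{-1/2}$, we get
$$|q(0)-g(0)|\le e^{C\nu}(n\lambda)^{1/2}\|g\|_\sigma\le e^{C\nu}L^{1/2}\lambda^{1/8}\le\tfrac14,$$
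provided that $\nu/L$ is small. Therefore $|q(0)|\ge\frac14e^{\nu/50}$.

*Step 3: an admissible design.* Let $\vartheta$ be the harmonic measure, seen from $0$, of the circle $|\zeta|=2$ in the domain $\{|\zeta|<2\}\setminus[a_0,1]$. It tends to $0$ with $a_0$. Fix $a_0$ so that $\vartheta C_4\le1/100$. The two-constants theorem gives
$$|q(0)|\le e^{\vartheta C_4\nu}\Big(\max_{[a_0,1]}|q|\Big)^{1-\vartheta}.$$
So some $\zeta\in[a_0,1]$ satisfies $|q(\zeta)|\ge\frac14e^{\nu/100}\ge1$. For this $\zeta$ we have $a_0\le p_\zeta\le2$.

*Step 4: the $L^2$ error.* Let $G$ be the mean of $\bar f_D$ under the design $p_\zeta$ with labels $y=f(x)$. Then $G(0)=q(\zeta)$, and $\|G\|_\sigma\le\lambda^{-1/2}$ by (5).

Apply Lemma 5 of Appendix B, with $\theta=1/L$, at a maximizer of $|G|$ on $[0,1]$. Together with Cauchy's estimate for $G'$, it shows that $|G|\ge|q(\zeta)|/2$ on a subinterval of length $ch/L=c\sigma L^{-3/2}$. By (16),
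$$\frac{\|G-f\|_\rho}{\|f\|_{H^\alpha}}\ge c(h/L)^\alpha\big(cL^{-3/4}e^{\nu/100}-C\big)\ge h^\alpha e^{\nu/200}$$
when $\nu/\log L$ is large enough. Normalize $f$ and apply Jensen's inequality. The normalized target is bounded by a constant because $\alpha>1/2$. □

## 5. Proofs in semi-supervised learning

**Proof of the upper bounds in Theorem 5.** By exchangeability, a block may be generated by drawing $\tilde n$ labeled points and keeping the labels in a uniformly random subset $I$ of size $n$. Define $w_i$, $P_{\mathbf x}$ and $\ell$ with $\tilde n$ in place of $n$. The local estimate is then
$$\frac{\tilde n}n\sum_{i\in I}w_i(x)y_i.$$
Given the inputs, its mean is $P_{\mathbf x}f_\rho(x)$.

Sampling without replacement satisfies $\operatorname{Var}(\sum_{i\in I}t_i)\le(n/\tilde n)\sum_it_i^2$ for fixed numbers $t_i$. The conditional variance is therefore at most
$$\frac{\tilde n}n\sum_iw_i(x)^2\big(f_\rho(x_i)^2+\operatorname{Var}(y_i|x_i)\big)\le\frac{\tilde n}nB^2\ell(x).$$
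So Proposition 2 holds with $\tilde n$ in place of $n$. Propositions 5 and 6 involve only the inputs, and the proofs of Theorems 4, 1 and 2 apply unchanged. □

**Proof of Proposition 1 and of the lower bound in Theorem 5.** The supervised case is $\tilde n=n$. Put $J=\lceil(N\tilde n)^{d/(2\alpha+2d)}\rceil$, so that $J\ge\tilde n$.

Choose $J$ disjoint cubes of side $\asymp J^{-1/d}$ in $\mathcal X$. Let $u_k$ equal $1$ on one half of the $k$-th cube, $-1$ on the other half, and $0$ elsewhere. Let $\psi_k$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported where $u_k=1$. Set $a=cJ^{-\alpha/d}$.

For $\zeta_k\in\{0,1/4\}$ and $\eta_k\in\{0,1\}$, consider the density
$$1+\sum_k\big(\zeta_ku_k(x)+a\eta_k\psi_k(x)y\big)$$
with respect to the uniform law on $\mathcal X\times\{-1,1\}$. Its regression function is $a\sum_k\eta_k\psi_k/(1+\zeta_k)$. For small $c$, these densities are at least $1/2$ and define members of $\mathcal P$. We may assume that all the corresponding risks are finite.

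With $t_k=\int\bar f\psi_k\big/\big(a\int\psi_k^2\big)$, Bessel's inequality gives
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\ge\frac{ca^2}J\sum_k\mathbb E\Big(t_k-\frac{\eta_k}{1+\zeta_k}\Big)^2.\tag{17}$$

Fix $k$ and all parameters with other indices. Let $\mathbb E_0$ refer to $(\zeta_k,\eta_k)=(0,0)$, and let $\Lambda(\zeta,\eta)$ be the likelihood ratio of one block with respect to this law. It is a polynomial in $(\zeta,\eta)$. Its factors are independent and have mean one, so for complex arguments
$$\mathbb E_0|\Lambda(\zeta,\eta)|^2\le\exp\{C(\tilde n|\zeta|^2+na^2|\eta|^2)/J\}.$$

Let $\nabla$ denote the mixed second difference over $\{0,1/4\}\times\{0,1\}$. It is the integral of $\partial_\zeta\partial_\eta$ over the corresponding rectangle. Cauchy's formula, with radii $(J/\tilde n)^{1/2}\ge1$ and $(J/(na^2))^{1/2}\ge1$, gives
$$\mathbb E_0(\nabla\Lambda)^2\le C\tilde nna^2/J^2\le C/m.$$
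Also $\mathbb E_0\nabla\Lambda=0$. Since $t_k$ is an average of $m$ independent block statistics, the Cauchy–Schwarz inequality yields
$$|\nabla\mathbb Et_k|\le\big(m\operatorname{Var}_0t_k\big)^{1/2}\big(\mathbb E_0(\nabla\Lambda)^2\big)^{1/2}\le C(\operatorname{Var}_0t_k)^{1/2}.$$
But $|\nabla(\eta/(1+\zeta))|=1/5$. Thus either $\operatorname{Var}_0t_k$ or one of the four squared biases is bounded below by a positive constant.

Averaging (17) over all parameters gives the lower bound $ca^2\asymp(N\tilde n)^{-\alpha/(\alpha+d)}$. This equals the stated expression. □

## Appendix A. Useful lemmas

We use two published facts about polynomials.

**Lemma 2.** *Let $P\neq0$ be a real polynomial of degree at most $k$ on $\mathbb R^d$, and let $\mathbb B$ be a ball of radius $t$.*

*(i) (Brudnyi–Ganzburg [2]) If $E\subset\mathbb B$ has positive measure, then $\sup_{\mathbb B}|P|\le(4d|\mathbb B|/|E|)^k\sup_E|P|$.*

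*(ii) (Wongkew [19]) If $kr\le t$, the points of $\mathbb B$ within distance $r$ of $\{P=0\}$ form a set of volume at most $C_d\,krt^{d-1}$.*

**Lemma 3.** *There are $c_0,\gamma\in(0,1]$ such that:*

*(i) for $x\in\mathcal X$ and $t\le c_0$, the set $\mathcal X\cap\mathbb B(x,t)$ contains a ball of radius $c_0t$;*

*(ii) for $x\in\mathcal X$ there are unit vectors $v_1,\dots,v_d$ with $|\det(v_1,\dots,v_d)|\ge c_0$ and $x+\sum_kt_kv_k\in\mathcal X$ for $0\le t_k\le c_0$;*

*(iii) $|\Gamma_t|\le Ct^\gamma$ for $t\le1$.*

**Proof.** Parts (i) and (ii) hold inside the cone at $x$. By (i), every cube of side $r\le c_0$ contains an open ball of radius $c_0r/4$ that misses $\partial\mathcal X$. Indeed, either the concentric cube of side $r/2$ misses $\partial\mathcal X$, or (i) applies at a boundary point in it.

Hence, for a large fixed integer $M$, one of the $M^d$ congruent subcubes misses $\partial\mathcal X$. Iterating, $\partial\mathcal X$ is covered by $C(M^d-1)^k$ cubes of side $c_0M^{-k}$. This proves (iii). □

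**Lemma 4.** *Let $M\ge1$, $q\in\mathbb N$, and $\Omega=\{w\in\mathbb C^d:|\operatorname{Re}w_k|,|\operatorname{Im}w_k|\le1\text{ for all }k\}$. Let $G$ be entire, with $|G(w)|\le(1+M|w|)^q$ on $[-1,1]^d$ and $|G|\le e^{qM}$ on $\Omega$. Then $|G(w)|\le Ce^{CM|w|}$ on $\Omega$, where $C=C(q,d)$.*

**Proof.** By changing signs of coordinates, it suffices to treat the product of the upper rectangles $\operatorname{Im}w_k\ge0$. On each rectangle $\operatorname{Re}(w_k^2-2iw_k)\ge0$, and this quantity is at least $1$ on the three non-real sides. Also $|1-iMw_k|\ge\max\{1,M|w_k|\}$. Therefore
$$G(w)\prod_{k=1}^d(1-iMw_k)^{-q}\exp\{-qM(w_k^2-2iw_k)\}$$
has modulus at most $2^{qd}$ when every $w_k$ lies on the boundary of its rectangle. The maximum principle in each variable extends this bound to the whole product. Dividing by the multiplier proves the lemma. □

## Appendix B. Proofs of estimates in Subsection 3.1

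Let $\omega\sim N(0,2\sigma^{-2}I)$, so that $K_\sigma(x,u)=\mathbb Ee^{i\omega\cdot(x-u)}$. Every $g\in\mathcal H_\sigma$ can be written as $g(x)=\mathbb E[\phi(\omega)e^{i\omega\cdot x}]$ with $\mathbb E|\phi|^2=\|g\|_\sigma^2$. It thus extends to an entire function with
$$|g(z)|\le\|g\|_\sigma\exp\{2|\operatorname{Im}z|^2/\sigma^2\}.\tag{18}$$

**Lemma 5.** *Let $x^*\in\mathcal X$ lie in the cell with corner $y$. Suppose that $g\in\mathcal H_\sigma$ satisfies $|g(x^*)|>\lambda\|g\|_\sigma$ and*
$$|g(u)|\le|g(x^*)|(1+|u-x^*|/s)^d\qquad(u\in\mathcal X).\tag{19}$$
*Then, with constants $c_1,C$ independent of $\varepsilon$,*
$$|g(x^*+z)|\le|g(x^*)|\exp\{C(1+b_y+|z|/s)\}\qquad(z\in\mathbb C^d,\ |z|\le c_1R).$$

**Proof.** Normalize $g(x^*)=1$, so that $\|g\|_\sigma\le e^L$. Take $q=9d^2$, and recall that $R^2/\sigma^2=L$.

If $b_y=0$, then $x^*+[-R,R]^d\subset\mathcal X$. By (18) and (19), Lemma 4 applies to $G(w)=g(x^*+Rw)$ with $M=R/s\ge L$. This gives the claim.

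Otherwise, take the vectors $v_k$ of Lemma 3(ii) at $x^*$, and put $G(w)=g(x^*+R\sum_kw_k^2v_k)$. Since $R/s\le L^2$, (19) gives $|G(w)|\le(1+L|w|)^{2d}$ on $[-1,1]^d$. By (18), $|G|\le e^{(1+8d^2)L}$ on $\Omega$. So Lemma 4 applies with $M=L$.

For small $c_1$, each $z$ with $|z|\le c_1R$ equals $R\sum_kw_k^2v_k$ for some $w\in\Omega$ with $|w|^2\le C|z|/R$. Finally,
$$L\sqrt{|z|/R}=\sqrt{\theta L\,|z|/s}\le b_y+|z|/s.\qquad\square$$

The next proof passes from analytic growth to a Remez inequality, an idea used by Kovrijkine [10]. The passage from measurable sets to discrete sets follows an idea of Yomdin [20].

**Proof of Proposition 3.** Let $x^*$ maximize $|g(u)|(1+|u-x|/s)^{-d}$ over $u\in\mathcal X$, and let $y$ be the corner of its cell. Then (19) holds, and
$$|g(x)|\le2^d(1+|x-y|/s)^{-d}|g(x^*)|.$$
Let $j$ be the largest index for which $\mathcal A_{y,j}$ occurs. It exists because $\mathcal A_{y,0}$ always occurs and there are finitely many inner cells. Put $J=j+b_y+1$ and $t=Js$. Since $\mathbb B(x^*,t)\subset\mathbb B(y,2Js)=\mathbb B_{y,j}$, it suffices to prove
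$$|g(x^*)|\le e^{CJ}\Big(\max_{i\le n_0:\,x_i\in\mathbb B(x^*,t)}|g(x_i)|+\lambda\|g\|_\sigma\Big),\tag{20}$$
where an empty maximum is zero.

Set $\beta=16d(2/c_0)^d$. If $2e\beta t>c_1R$, then $J\ge cL$, and (20) follows from $|g(x^*)|\le\|g\|_\sigma$. It is also trivial if $|g(x^*)|\le\lambda\|g\|_\sigma$.

In the remaining case, normalize $g(x^*)=1$. Lemma 5 gives an integer $1\le k\le CJ$ with $|g(x^*+z)|\le e^k$ for $|z|\le2e\beta t$. Let $P$ be the Taylor polynomial of $g$ of degree $k$ at $x^*$. Cauchy's estimate on complex lines gives
$$|g-P|\le e^k\sum_{l>k}(2e\beta)^{-l}\le\tfrac12\beta^{-k}\qquad\text{on }\mathbb B(x^*,t).$$

Take a ball $\mathbb B'\subset\mathcal X\cap\mathbb B(x^*,t)$ of radius $c_0t$, and let $\mathbb B''$ be the concentric ball of half the radius. Remove three sets from $\mathbb B''$:

- The set $\{|P|\le\beta^{-k}\}$. Since $P(x^*)=1$, Lemma 2(i) bounds its volume by $4d|\mathbb B(x^*,t)|/\beta=|\mathbb B''|/4$.
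- The points within distance $\sqrt d\,\delta$ of $\{P^2=\beta^{-2k}\}$. By Lemma 2(ii), they have volume at most $Ck\delta t^{d-1}\le C\varepsilon t^d$.
- The empty cells contained in $\mathbb B(y,2Js)$. Since $\mathcal A_{y,J}$ fails, they have volume less than $J^d\delta^d=\varepsilon^dt^d$.

The constants here do not depend on $\varepsilon$. For a sufficiently small fixed $\varepsilon$, some point of $\mathbb B''$ remains, and its cell lies in $\mathbb B'$. That cell is inner and not empty, so it contains some $x_i$ with $i\le n_0$. It does not meet $\{|P|=\beta^{-k}\}$, so by connectedness $|P|>\beta^{-k}$ throughout it. Hence $|g(x_i)|\ge\beta^{-k}/2$, which proves (20). □

The last proof uses the exponential conjugation method of Combes and Thomas [4].

**Proof of Proposition 4.** Let $\mathbf K$ be the kernel matrix of $Y$, and put $\mu=n\lambda$. The vector of residuals is $Z\,r|_Y$, where $Z=\mu(\mathbf K+\mu I)^{-1}$.

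For $|\xi|=1/(2R)$, let $E=\operatorname{diag}(e^{\xi\cdot u})_{u\in Y}$. Completing the square in the kernel gives, for every real vector $a$,
$$a^{\mathrm T}E\mathbf KE^{-1}a=e^{1/(16L)}\,\mathbb E\Big[\Big|\sum_{u\in Y}a_ue^{i\omega\cdot u}\Big|^2\cos\frac{\sigma^2\omega\cdot\xi}2\Big].$$
The argument of the cosine is a centered Gaussian variable with variance $1/(8L)$. So the cosine is negative with probability at most $2e^{-\pi^2L}$. The squared sum is at most $2n|a|^2$. Since $L\ge2$, the right side is at least
$$-5n\lambda^{\pi^2}|a|^2\ge-\tfrac\mu2|a|^2.$$
Thus $a^{\mathrm T}E(\mathbf K+\mu I)E^{-1}a\ge\frac\mu2|a|^2$, and $\|EZE^{-1}\|\le2$.

Apply this with $\xi$ along each of the $2d$ signed coordinate directions, and take a positive combination of the squared inequalities. For each $y$, it follows that $Z$ has norm at most $2$ on $\ell^2(Y)$ with the weight $\sum_k\cosh((u-y)_k/R)$. Since $Z$ is symmetric, duality gives the same bound for the reciprocal weight. Integrating over $y\in\Gamma_R$ proves the proposition. □
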